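# A Short Proof of the Representation Theorem and Functional CLT for RKHS-Based Function-on-Function Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang, Mo, Li and Fang (2022) proposed a reproducing kernel Hilbert space (RKHS) estimator for regression with a functional response and functional covariates, and stated a representation theorem and a functional central limit theorem (CLT) for it. We derive both from one normal equation, using only the strong law of large numbers and the multivariate CLT. The limit theorem is obtained with the original covariance, with an explicit bias term, and in the RKHS norm. We assume the original conditions, with the mean of the random basis taken in the RKHS, and that the stated covariance is well defined. If the interpolated curves may change with the sample size, we also require an averaged interpolation error to vanish in the RKHS norm; an example shows that the theorem can otherwise fail. Under additional second moments and negligible interpolation error, we also obtain a CLT with no bias term, whose covariance is in general different.

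**Keywords:** functional data; functional central limit theorem; normal equations; reproducing kernel Hilbert space; varying coefficient model

**MSC:** 62G05; 62G20; 60F17

## 1. Introduction

In many clinical studies, a response and several biomarkers are followed over the same period, and their relationship changes with time. A standard description of such data is the concurrent, or varying coefficient, model [1,2]

$$y(t)=\beta_0(t)'x(t)+\epsilon(t),\qquad t\in\mathcal T. \tag{1}$$

Expanding the coefficient in a fixed basis reduces penalized least squares for (1) to a linear system; see Ramsay and Silverman [2] and Ghosal et al. [3]. Wahba [4] describes the RKHS theory of roughness penalties, and Yuan and Cai [5] applied it to a scalar response. Dette and Tang [6] proved weak convergence of an RKHS estimator in the function-on-function model with an integral operator.

Huang, Mo, Li and Fang [7] estimated $\beta_0$ in (1) on a small basis that depends on the data. Their main result ([7], Theorem 4) is

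$$\sqrt n\,\big(\hat\beta_{n,\lambda}-\beta_0-o_p(1)\big)\Rightarrow\mathbb W, \tag{2}$$

where $\mathbb W$ is a Gaussian process with a specified covariance. Their argument, the only one we know of, has three stages. The representation is found by differentiating entry by entry and rearranging matrices. Consistency is obtained from an argmin argument with Glivenko–Cantelli classes. The limit law is then derived by block inversion and an appeal to Donsker classes.

In this paper, we replace the first stage by completing a square and the second by taking limits in the resulting linear system. The third becomes a one-line identity containing an average of iid vectors of fixed dimension. No empirical process theory is needed, and no result of [7] is used.

The ingredients are classical. The normal equation on a stacked basis is the usual one [2,3], and the Banach space strong law already appears in [7]. The closest earlier analysis is that of Delaigle and Hall [8] for functional partial least squares. They also regress on a basis built from a sample cross-moment and study the estimator through its Gram matrix.

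The $o_p(1)$ term in (2) is not displayed in the proof in [7], and we supply a formula for it. This term need not be negligible at the scale $n^{-1/2}$, partly because the basis is estimated. This is the generated-regressor effect described by Pagan [9]. We therefore also give the limit law without the term, under stronger moment and interpolation conditions.

Section 2 contains the estimator, the conditions and the results. Section 3 gives two examples concerning the bias term and the conditions, and Section 4 concludes. The theorems are proved in Appendix A.

## 2. The Proposed Approach

Let $\mathcal T$ be a compact interval and let $\mathbb H$ be an RKHS on $\mathcal T$ with a continuous kernel. Then $\mathbb H$ is separable, its elements are continuous, and $\|h\|_\infty\le C\|h\|_{\mathbb H}$. Write $\mathbb H=\mathbb H_0\oplus\mathbb H_1$, where $\mathbb H_0$ contains the constants and has a finite basis $g=(g_1,\dots,g_k)'$. Let $K_1$ be the orthogonal projection onto $\mathbb H_1$, applied coordinatewise. For a symmetric positive definite $d\times d$ matrix $D$, the penalty is

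$$J(h)=\sum_{j,l=1}^d D_{jl}\langle K_1h_j,K_1h_l\rangle_{\mathbb H},\qquad h\in\mathbb H^d.$$

The choice made in [7] is the cubic spline space on $[0,1]$, where $g=(1,t)'$ and $\|K_1h\|_{\mathbb H}^2=\int(h'')^2$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L^2$ and $L^1$ norms, using the Euclidean norm on vector and matrix entries. Integrals are over $\mathcal T$, and a bar denotes a sample mean.

The curves $(y_i,x_i)$ are iid copies of $(y,x)$ from (1), with $\beta_0\in\mathbb H^d$ and $E[x\epsilon]=0$. The latter follows from the relation $E(y\mid x)=\beta_0'x$ used in [7]. The data are interpolants $(\hat y_i,\hat x_i)$. The curves, the interpolants and the products $x_iy_i$ and $\hat x_i\hat y_i$ have coordinates in $\mathbb H$. Put

$$M_n=\frac1n\sum_{i=1}^n\hat x_i\hat x_i',\qquad m_n=\frac1n\sum_{i=1}^n\hat x_i\hat y_i,\qquad G_n(\beta)=\frac1n\sum_{i=1}^n\|\hat y_i-\hat x_i'\beta\|^2+\lambda J(\beta),$$

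where $\lambda=\lambda_n\ge0$.

**Theorem 1.** *Let $F$ be any $d\times p$ matrix with entries in $\mathbb H$. Put $T=\int F'M_nF$ and $w=\int F'm_n$, and let $W$ be the symmetric matrix with $c'Wc=J(Fc)$. Then the equation*

$$(T+\lambda W)c=w \tag{3}$$

*has a solution, and its solutions are exactly the minimizers of $c\mapsto G_n(Fc)$. In particular, the minimizer is $(T+\lambda W)^{-1}w$ whenever the inverse exists.*

Both representations in [7] are special cases. For Theorem 1 there, the columns of $F$ are the vectors with a single nonzero coordinate $j$, equal to some $g_l$ or some $K_1\hat x_{ij}$. For Theorem 2 there, take

$$z_n=K_1m_n,\qquad F_n=(I_d\otimes g',\ I_d\otimes z_n').$$

Then $F_nc=Ag+Bz_n$, where $c$ lists the rows of $A$ and then those of $B$. Write $T_n,w_n,W_n$ for the quantities in (3) with $F=F_n$. In the block notation of [7],

$$T_n=\begin{pmatrix}O&R\\R'&S\end{pmatrix},\qquad w_n=\begin{pmatrix}u\\v\end{pmatrix},\qquad W_n=\begin{pmatrix}0&0\\0&D\otimes\langle z_n,z_n'\rangle_{\mathbb H}\end{pmatrix}.$$

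From now on, $\hat c$ is a measurable solution of this system and $\hat\beta_{n,\lambda}=F_n\hat c$.

The population quantities are

$$M=E[xx'],\qquad m=E[xy],\qquad z_0=E[K_1(xy)],\qquad F_0=(I_d\otimes g',\ I_d\otimes z_0'),$$

$$T_0=\int F_0'MF_0,\qquad \xi_i=\int F_0'x_iy_i,\qquad w_0=E\xi_1=\int F_0'm,\qquad \Gamma=\operatorname{Cov}(\xi_1).$$

The conditions of [7] read as follows.

**(C1).** $\beta_0$ is spanned by $m$, that is, $\beta_0=B_0m$ for a constant matrix $B_0$.

**(C2).** $\inf_t\det M(t)>0$.

**(C3).** $z_0$ exists, and $E\|y-x'F_0c\|^2<\infty$ for every $c$.

**(C4).** $\delta_n:=\max_{i\le n}\|(\hat y_i,\hat x_i)-(y_i,x_i)\|\to0$ a.s.

**(C5).** $\lambda_n\to0$.

**(C6).** $\sqrt n\,\lambda_n\to0$.

**Reading of the conditions.** Three points are left implicit in [7].

First, we take $z_0$ in (C3) to be a Bochner mean in $\mathbb H^d$, so that $E\|K_1(xy)\|_{\mathbb H}<\infty$. Example 2 shows that (2) can fail if the mean exists only pointwise.

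Second, the covariance in (2) is built from $T_0^{-1}$ and $\Gamma$. The statement therefore presupposes that $T_0$ is invertible and $\Gamma$ is finite.

Third, in the sampling model of [7], a subject's interpolant does not depend on $n$. Then $\delta_n$ is nondecreasing, and (C4) forces the interpolants to equal the curves. We also allow interpolants that depend on $n$, subject to

**(C4′).** $\|r_n\|_{\mathbb H}\to0$ a.s., where $r_n=n^{-1}\sum_{i=1}^nK_1(\hat x_i\hat y_i-x_iy_i)$.

In the original sampling model, (C4) gives $r_n=0$, so (C4′) adds nothing. In the wider model it cannot be omitted, again by Example 2.

**Theorem 2.** *Assume (C1)–(C5) and (C4′), and that $T_0$ is invertible. Then $\|\hat\beta_{n,\lambda}-\beta_0\|_{\mathbb H}\to0$ a.s.*

The next result is the functional CLT of [7]. Define the bias term

$$b_n=F_nT_n^{-1}(w_n-\bar\xi_n+w_0)-\beta_0, \tag{4}$$

with $b_n=0$ if $T_n$ is singular.

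**Theorem 3.** *Assume (C1)–(C4), (C4′) and (C6), and that $T_0$ is invertible and $\Gamma$ is finite. Then $\|b_n\|_{\mathbb H}\to0$ a.s., and*

$$\sqrt n\,(\hat\beta_{n,\lambda}-\beta_0-b_n)\Rightarrow\mathbb W$$

*in $\mathbb H^d$, and hence in $[\ell^\infty(\mathcal T)]^d$. Here $\mathbb W$ is the centered Gaussian process with covariance*

$$\sigma(s,t)=F_0(s)\,T_0^{-1}\,\Gamma\,T_0^{-1}F_0(t)'.$$

**Two complements.** Neither of the following results is used to prove Theorem 3. The first removes the bias term. Put

$$\eta=B_0\{K_1(xy)-z_0\},\qquad \psi=\eta+F_0T_0^{-1}\int F_0'(x\epsilon-M\eta).$$

**Theorem 4.** *Assume (C1)–(C4), (C4′) and (C6), and that $T_0$ is invertible. Suppose also that $E\|K_1(xy)\|_{\mathbb H}^2+E\|x\epsilon\|^2<\infty$ and $\delta_n+\|r_n\|_{\mathbb H}=o_p(n^{-1/2})$. Then $\sqrt n(\hat\beta_{n,\lambda}-\beta_0)$ converges weakly in $\mathbb H^d$ to the centered Gaussian process with covariance $E[\psi(s)\psi(t)']$.*

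The second covers the consistency statement ([7], Theorem 3) in the original sampling model, including the case of singular $T_0$.

**Proposition 1.** *Assume (C1)–(C5), with interpolants that do not depend on $n$. Then $\|\hat\beta_{n,\lambda}-\beta_0\|\to0$ a.s., whether or not $T_0$ is invertible.*

## 3. Examples

Both examples use the cubic spline space on $[0,1]$, with $d=D=1$, $x=\hat x_i\equiv1$ and $y=t^2+\epsilon$. Thus $\beta_0=m=z_0=t^2$ and $F_0=(1,t,t^2)$. Conditions (C1) and (C2) hold, and $T_0$ is invertible. Let $\zeta$ be a symmetric random sign.

***Example 1*** (the bias term). Take $\hat y_i=y_i$ and $\lambda=0$. The sample mean $m_n$ minimizes $G_n$ and lies in the span of $1,t,z_n$, so $\hat\beta_{n,\lambda}=m_n$.

(i) Let $\epsilon=\zeta\phi$, where $\phi$ is a nonzero cubic orthogonal in $L^2$ to $1,t,t^2$. Then $\Gamma=0$ and $\mathbb W=0$, whereas $\sqrt n(\hat\beta_{n,\lambda}-\beta_0)=\sqrt n\,\bar\zeta_n\phi$ has a nondegenerate limit. Hence the $o_p(1)$ term cannot be deleted from (2). Theorem 4 gives $\psi=\zeta\phi$, as it should.

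(ii) Let $\epsilon=\zeta t^2$. The third coordinate of $w_n$ is $(1+\bar\zeta_n)^2/5$, with asymptotic variance $4/25$, while $\Gamma_{33}=1/25$. So the assertion $\sqrt n(w_n-w_0)\Rightarrow N(0,\Gamma)$, used in [7], is not true in general. This is why (4) contains $w_n-\bar\xi_n$.

The coefficient centering $(T_n-T_0)w_0$ printed in Corollary 1 of [7] cannot serve in (2) either. In case (ii) it contributes $\bar\zeta_n/15$ at $t=0$, where $\hat\beta_{n,\lambda}(0)=\beta_0(0)$ and $\sigma(0,0)=0$.

***Example 2*** (the role of the RKHS norm). Take $\lambda_n=1/n$, which satisfies (C6), and suppose $|\hat y_i|\le2$. Comparing the minimizer with $c=0$ gives $\lambda_n\hat B^2\|z_n\|_{\mathbb H}^2\le4$. Also, $\hat\beta_{n,\lambda}-\hat Bm_n$ is a linear function. On the event

$$E_n=\{\|z_n\|_{\mathbb H}\ge n\},$$

the estimator is therefore uniformly within $4n^{-1/2}$ of a linear function, and stays away from $t^2$. If $\liminf P(E_n)>0$, it is inconsistent, and (2) fails for every choice of the $o_p(1)$ term. This happens in the following two cases.

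(i) Let $\epsilon=0$ and $\hat y_i=t^2+n^{-1}\sin(\pi nt)$, which interpolates $y_i$ at the points $j/n$. All hypotheses of Theorem 3 except (C4′) hold, and $\|z_n\|_{\mathbb H}\sim\pi^2n/\sqrt2$.

(ii) Let $\hat y_i=y_i$ and $\epsilon=\zeta N^{-1}\sin(\pi Nt)$, where $N$ is a positive integer variable independent of $\zeta$, with $P(N\ge j)=j^{-1/3}$. The function $K_1(xy)$ is uniformly bounded and has pointwise mean $t^2$. All hypotheses except Bochner integrability hold. With probability tending to one, $\max_{i\le n}N_i\ge n^2$. Reversing the sign attached to a largest $N_i$ then moves $z_n$ by more than $2n$ in $\mathbb H$, so at least one of the two signs produces $E_n$. Hence $\liminf P(E_n)\ge1/2$.

## 4. Concluding Remarks

The estimator of [7] solves a linear system of fixed dimension whose coefficients converge almost surely. This gives its representation, its consistency and its functional CLT. The last step is short because (2) permits a random centering. For inference about $\beta_0$ itself, the relevant covariance is that of Theorem 4.

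Condition (C1) is restrictive, and it enters the proofs only through $\beta_0=A_0g+B_0z_0$. Our results do not cover sparse designs in which the interpolation error persists, and we make no claim about the linearity test proposed in [7].

## Appendix A

Besides elementary measure theory and Slutsky's lemma, we use two standard facts about iid random elements $X_i$.

- **Strong law** ([10], Corollary 7.10). In a separable Banach space, $E\|X_1\|<\infty$ implies $\bar X_n\to EX_1$ in norm a.s.
- **CLT** (a special case of [11]). In a separable Hilbert space, $E\|X_1\|^2<\infty$ implies that $\sqrt n(\bar X_n-EX_1)$ converges weakly to a centered Gaussian element with the covariance of $X_1$. Theorem 3 needs this only in Euclidean space.

**Proof of Theorem 1.** With $Q=T+\lambda W$, which is positive semidefinite,

$$0\le G_n(Fc)=G_n(0)-2c'w+c'Qc.$$

This lower bound forces $w\perp\ker Q$, so $Qc^*=w$ has a solution. For any solution,

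$$G_n(Fc)-G_n(Fc^*)=(c-c^*)'Q(c-c^*).$$

The right side is nonnegative and vanishes exactly when $Qc=w$. □

**Proof of Theorem 2.** Let $V_i=(y_i,x_i')'$, with interpolant $\hat V_i$. In (C3), take $F_0c$ to be zero and then each constant unit vector. This gives $E\|V_1\|^2<\infty$. By the Cauchy–Schwarz inequality,

$$\|\hat V_i\hat V_i'-V_iV_i'\|_1\le\delta_n^2+2\delta_n\|V_i\|. \tag{A1}$$

Apply the strong law to $V_iV_i'$ in $L^1$, to $\|V_i\|$, and to $K_1(x_iy_i)$ in $\mathbb H^d$. Together with (C4) and (C4′), it yields

$$\|M_n-M\|_1+\|m_n-m\|_1+\|z_n-z_0\|_{\mathbb H}\to0\quad\text{a.s.} \tag{A2}$$

Thus $F_n\to F_0$ entrywise in $\mathbb H$, and hence uniformly. It follows that, almost surely, $T_n\to T_0$, $w_n\to w_0$ and $W_n$ is bounded.

The function $m-z_0=E[xy-K_1(xy)]$ is the $L^1$ mean of a random element of the finite-dimensional space $\mathbb H_0^d$, so it belongs to that space. By (C1),

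$$\beta_0=A_0g+B_0z_0=F_0c_0$$

for some $A_0$, with $c_0$ listing the rows of $A_0$ and $B_0$. Since $m=M\beta_0$, we get $w_0=T_0c_0$. By (3) and (C5),

$$\hat c=(T_n+\lambda_nW_n)^{-1}w_n\to T_0^{-1}w_0=c_0\quad\text{a.s.},$$

where the inverse exists for all large $n$. Therefore $F_n\hat c\to F_0c_0=\beta_0$ in $\mathbb H^d$. □

**Proof of Theorem 3.** Condition (C6) implies (C5), so the limits just obtained apply. Since $\bar\xi_n\to w_0$ a.s., we have $b_n\to F_0T_0^{-1}w_0-\beta_0=0$ in $\mathbb H^d$ a.s.

Equation (3) says that $T_n\hat c=w_n-\lambda_nW_n\hat c$. Whenever $T_n$ is invertible, which holds a.s. for all large $n$, it follows that

$$\sqrt n(\hat\beta_{n,\lambda}-\beta_0-b_n)=F_nT_n^{-1}\Big\{\sqrt n(\bar\xi_n-w_0)-\sqrt n\,\lambda_nW_n\hat c\Big\}.$$

The first term in braces converges weakly to $Z\sim N(0,\Gamma)$ by the multivariate CLT. The second tends to zero a.s. by (C6). Also, $F_nT_n^{-1}\to F_0T_0^{-1}$ entrywise in $\mathbb H$ a.s. By Slutsky's lemma, the left side converges weakly in $\mathbb H^d$ to $\mathbb W=F_0T_0^{-1}Z$, which has covariance $\sigma$. The inclusion $\mathbb H\subset\ell^\infty(\mathcal T)$ is continuous, so the convergence also holds in the supremum norm. □

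This completes the proof of the main theorem. It remains to prove the two complements, for which we write

$$h_n=F_nc_0-\beta_0=B_0(z_n-z_0),\qquad e_n=m_n-M_n\beta_0.$$

**Proof of Theorem 4.** Subtracting $T_nc_0$ in (3) gives

$$T_n(\hat c-c_0)=\int F_n'(e_n-M_nh_n)-\lambda_nW_n\hat c.$$

Since $\hat\beta_{n,\lambda}-\beta_0=h_n+F_n(\hat c-c_0)$, for all large $n$ we have

$$\hat\beta_{n,\lambda}-\beta_0=L_n(h_n,e_n)-\lambda_nF_nT_n^{-1}W_n\hat c,$$

where

$$L_n(h,e)=h+F_nT_n^{-1}\int F_n'(e-M_nh).$$

The penalty term is $o(n^{-1/2})$ a.s. by (C6). By (A2), the linear maps $L_n:\mathbb H^d\times(L^1)^d\to\mathbb H^d$ converge a.s. in operator norm to the map $L_0$ defined with $F_0,T_0,M$.

We have $h_n=\bar\eta_n+B_0r_n$. Since $\beta_0$ is bounded, (A1) gives $\|e_n-n^{-1}\sum_ix_i\epsilon_i\|_1=O(\delta_n)$ a.s. Thus $(h_n,e_n)$ differs by $o_p(n^{-1/2})$ from the mean of the centered iid pairs $(\eta_i,x_i\epsilon_i)$. These pairs satisfy the CLT in $\mathbb H^d\times(L^2)^d$, which embeds continuously in $\mathbb H^d\times(L^1)^d$. The result follows from Slutsky's lemma and $L_0(\eta,x\epsilon)=\psi$. □

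**Proof of Proposition 1.** Here the interpolants equal the curves. Neither (A2) nor $\beta_0=F_0c_0$ used the invertibility of $T_0$, so both remain valid.

Consider the compact set of pairs $(t,a)$ with $t\in\mathcal T$ and $|a|=1$. By (C2), continuity of $x$ and monotone convergence, each pair has a neighborhood $U$ with

$$E\inf_{(t,a)\in U}\min\{1,(a'x(t))^2\}>0.$$

A finite subcover and the strong law give $\kappa>0$ such that, a.s., $M_n(t)\succeq\kappa I$ for all $t$ and all large $n$. Put $\tilde\beta=M_n^{-1}m_n$ and $\|h\|_{(n)}^2=\int h'M_nh\ge\kappa\|h\|^2$. Then

$$\|\tilde\beta-\beta_0\|_{(n)}^2=\int e_n'M_n^{-1}e_n.$$

The integrand is at most $\kappa^{-1}|e_n|^2$, so it tends to zero in measure by (A2). It is also the mean square of the fitted values in the regression of $\epsilon_i(t)$ on $x_i(t)$. Hence it is at most $n^{-1}\sum_i\epsilon_i(t)^2$, which converges in $L^1$ a.s. by the strong law. Vitali's theorem gives $\|\tilde\beta-\beta_0\|_{(n)}\to0$ a.s. Moreover,

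$$\|h_n\|_{(n)}^2\le\|h_n\|_\infty^2\int\operatorname{tr}M_n\to0\quad\text{a.s.}$$

Finally, $G_n(\beta)$ equals $\|\beta-\tilde\beta\|_{(n)}^2+\lambda_nJ(\beta)$ up to a constant, and $J(F_nc_0)$ is bounded. Comparing the minimizer with $F_nc_0=\beta_0+h_n$ gives

$$\|\hat\beta_{n,\lambda}-\tilde\beta\|_{(n)}^2\le\|\beta_0+h_n-\tilde\beta\|_{(n)}^2+\lambda_nJ(F_nc_0)\to0\quad\text{a.s.}$$

The triangle inequality completes the proof. □
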